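\documentclass[10pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{latexsym,amsfonts,amsmath}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\def\PP{\mathsf{P}}
\def\EE{\mathsf{E}}
\def\Y{{\bf Y}}
\def\A{{\bf A}}
\def\D{{\cal D}}
\def\C{{\cal C}}
\def\G{{\cal G}}
\def\V{{\cal V}}
\def\R{\mathbb{R}}
\def\proof{\par\noindent\textit{Proof.} }
\def\qed{\hfill$\Box$\par\medskip}

\begin{document}

\title{Generic solvability and the space of occupation measures\\ in absorbing Markov decision processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\par\noindent\textbf{Abstract}. We study absorbing Markov decision processes with Borel state and action spaces and a given initial state, without assuming uniform absorption. We show that, outside a $\sigma$-porous set of vectors of bounded measurable costs, the performance set is compact, so that every feasible constrained problem formed from these costs has an optimal strategy. This needs no compactness or continuity assumption. Under either of the two standard compactness-continuity conditions, the same holds within the corresponding class of continuous or Carath\'eodory costs. Under these conditions we also determine the space of occupation measures up to homeomorphism: it is a cube of finite or countably infinite dimension if the model is uniformly absorbing, and the Hilbert space $\ell^2$ otherwise. Exceptional costs do occur: in one countable model with two actions, every nonempty bounded convex analytic subset of $\R^d$ is a performance set.

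\section{Introduction}

This paper is concerned with absorbing Markov decision processes (MDPs), and with what remains of their theory when uniform absorption is not assumed.

In an absorbing model, every strategy takes the process from the given initial state to a cemetery in finite expected time. The model is uniformly absorbing if this time is uniformly integrable over all strategies, a notion introduced in \cite{FP}. Finitely many cost functions map the space of occupation measures onto a convex subset of $\R^d$, the performance set. When this set is compact, all feasible constrained problems formed from these costs are solvable. Compactness is known if the model is uniformly absorbing, one of Conditions (S) and (W) of \cite{Schal} holds, and the costs are bounded and have the matching continuity, see \cite[Corollary 5.2]{FP} and \cite{PZ}. For nonnegative costs, solvability can also be obtained from lower semicontinuity, see \cite{DHP}. For costs of arbitrary sign it can fail: \cite[Proposition 5]{PZ} gives a countable absorbing model with two actions, a bounded cost and no optimal strategy.

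Recent work has identified uniform absorption as the exact requirement for compactness of the space of occupation measures. Dufour and Prieto-Rumeau proved this for the weak-strong topology (ws-topology) under Condition (S) in \cite{DP1}, and for the weak topology (w-topology) under either condition in \cite{DP2}. Zhang and Zheng \cite{ZZ} introduced uniform absorption over a set $\Lambda$ of strategies, and used it to show that, under Condition (S), the two topologies have the same convergent sequences of occupation measures. These results leave two questions. What is the space of occupation measures when it is not compact? And how much of the existence theory, for the sake of which compactness was sought, is lost?

Our first contribution is that, for typical costs, none of it is lost. In every absorbing model, the performance set is compact for all vectors of bounded measurable costs outside a $\sigma$-porous, hence meagre, set (Theorem \ref{T1}). Here the action space need not be compact, and the transition kernel is only measurable. The same is true within the bounded continuous costs under Condition (W), and within the bounded Carath\'eodory costs under Condition (S). In these two cases, moreover, every proper lower semicontinuous objective that is bounded below has a unique minimizer after a typical cost is added to it (Theorem \ref{T2}).

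Our second contribution answers the first question. Under Condition (S) or (W), the space of occupation measures is homeomorphic to a cube if the model is uniformly absorbing, and to $\ell^2$ otherwise (Theorem \ref{T3}). The same alternative holds for its closed convex subsets, with the $\Lambda$-uniform absorption of \cite{ZZ} deciding between the two cases.

Finally, we examine the exceptional costs. Under Condition (S) or (W), if the model is not uniformly absorbing, then the costs without an optimal strategy contain a translate of every compact set of costs (Theorem \ref{T4}). The performance sets of absorbing models are exactly the nonempty bounded convex analytic sets, and the solvable costs need not form a Borel set (Proposition \ref{P1}). Proposition \ref{P2} shows that the class of costs must match the condition imposed, and that the given initial state cannot be replaced with a compact set of initial states.

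The proofs rest on Lemma \ref{L1}, which measures the tail of the absorption time by a fixed decreasing sequence of costs. We combine it with ideas from other areas. Restoring attainment by a small linear perturbation is the subject of the variational principles of Stegall \cite{Stegall} and of Ghoussoub and Maurey \cite{GM}, and porous sets of ill-posed problems appear in \cite{DR}. Theorem \ref{T3} applies the classification of convex sets due to Keller \cite{Keller} and to Dobrowolski and Toru\'nczyk \cite{DT}. The series in the proof of Theorem \ref{T4} is modelled on proofs of James's theorem, see \cite{Simons}. Our examples are built from the ladder in \cite[Example 3.13]{FP} and \cite[Example 2]{PZ}.

Section \ref{S2} fixes the model and lists the known facts that we use. Section \ref{S3} contains the results and the examples, and Section \ref{S4} concludes.

\section{Model description and definitions}\label{S2}

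We consider an MDP model $\{\Y\cup\{\Delta\},\A,p\}$. Here $\Y$ and $\A$ are nonempty Borel spaces, $\Delta$ is an isolated point, and $p(dy|x,a)$ is a stochastic kernel with $p(\{\Delta\}|\Delta,a)\equiv1$. An initial state $x_0\in\Y$ is fixed.

Let $\Pi$ be the set of all randomized, history-dependent, Borel measurable strategies. Each $\pi\in\Pi$ determines the law $\PP^\pi$ of the states and actions $X_0=x_0,A_1,X_1,A_2,\dots$, with expectation $\EE^\pi$. A strategy is deterministic Markov if $A_{t+1}=\psi_{t+1}(X_t)$ for Borel mappings $\psi_{t+1}$, and deterministic stationary if these mappings coincide. Put
$$
\tau:=\inf\{t\ge0:X_t=\Delta\},\qquad T_n(\pi):=\sum_{t\ge n}\PP^\pi(\tau>t).
$$

\begin{definition}
The model is absorbing if $\EE^\pi[\tau]<\infty$ for all $\pi\in\Pi$. For nonempty $\Lambda\subseteq\Pi$, an absorbing model is $\Lambda$-uniformly absorbing if $\sup_{\pi\in\Lambda}T_n(\pi)\to0$. When $\Lambda=\Pi$, it is called uniformly absorbing.
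\end{definition}

\emph{The model is assumed to be absorbing throughout.} The occupation measure of $\pi$ is the finite measure on $\Y\times\A$ given by
$$
\eta^\pi(\Gamma):=\sum_{t\ge0}\PP^\pi((X_t,A_{t+1})\in\Gamma).
$$
Let $\D^\Lambda:=\{\eta^\pi:\pi\in\Lambda\}$ and $\D:=\D^\Pi$. We write $\eta(c)$ for $\int c\,d\eta$, and $\eta|_\Y$ for the marginal of $\eta$ on $\Y$. Functions on $\Y$ are also regarded as functions on $\Y\times\A$, and all these functions are extended by zero at $\Delta$. The performance set of a cost vector $c=(c_1,\dots,c_d)$ is
$$
\V(c):=\{(\eta(c_1),\dots,\eta(c_d)):\eta\in\D\}.
$$

\par\noindent\textbf{Condition (W)} \textit{$\A$ is compact, and $(x,a)\mapsto p(\cdot|x,a)$ is weakly continuous.}
\medskip
\par\noindent\textbf{Condition (S)} \textit{$\A$ is compact, and $a\mapsto p(\cdot|x,a)$ is setwise continuous for each $x$.}
\medskip

We treat three cases together. In each, $\C$ is a Banach space of functions on $\Y\times\A$ with the supremum norm.
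\begin{itemize}
\item Case (W): Condition (W) holds, and $\C$ consists of the bounded continuous functions.
\item Case (S): Condition (S) holds, and $\C$ consists of the bounded Carath\'eodory functions, that is, the bounded Borel functions that are continuous in $a$.
\item Case (M): no condition is imposed, and $\C$ consists of the bounded Borel functions.
\end{itemize}
The norm on $\C^d$ is $\sum_i\|c_i\|$. We fix continuous functions $f_1,f_2,\dots$ on $\Y\times\A$, with $\|f_j\|\le1$, whose integrals separate finite measures.

We give $\D$ the coarsest topology in which $\eta\mapsto\eta(c)$ is continuous for all $c\in\C$. In Case (W) this is the w-topology, which is metrizable. In Case (S) it is the ws-topology, which is finer than the w-topology. By \cite[Proposition 3.1]{ZZ}, the identity from the w-topology to the ws-topology on $\D$ is then sequentially continuous, and it is continuous because its domain is metrizable. So in Case (S), too, $\D$ carries the w-topology.

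\begin{definition}
A subset $E$ of a Banach space is porous if there is $\kappa\in(0,1]$ with the following property: for all $c\in E$ and $\varepsilon>0$, some open ball of radius $\kappa\varepsilon$, with centre at distance at most $\varepsilon$ from $c$, is disjoint from $E$. A countable union of porous sets is $\sigma$-porous.
\end{definition}

A porous set is nowhere dense. Hence the complement of a $\sigma$-porous set contains a dense $G_\delta$ set.

We use the following known facts.
\begin{itemize}
\item[(F1)] The set $\D$ is convex, and $L:=\sup_\pi\EE^\pi[\tau]\in[1,\infty)$. Each $\eta\in\D$ satisfies
\begin{equation}\label{char}
\eta|_\Y(\Gamma)=\delta_{x_0}(\Gamma)+\int p(\Gamma|x,a)\,\eta(dx\times da)\quad\forall~\Gamma\in{\cal B}(\Y).
\end{equation}
The measures $\PP^\pi$ form a Borel set of probability measures. See \cite{DP1,DY,FR}.
\item[(F2)] In Cases (W) and (S), every sequence of strategies has a subsequence $\{\pi_k\}$ such that, for some $\pi\in\Pi$, $\EE^{\pi_k}[c(X_t,A_{t+1})]\to\EE^\pi[c(X_t,A_{t+1})]$ for all $t\ge0$ and $c\in\C$. See \cite[Theorems 5.6 and 6.6]{Schal} and \cite{Nowak}.
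\item[(F3)] If $c$ is Borel and $\sup_{\eta\in\D}\eta(|c|)<\infty$, then the infimum of $\eta^\pi(c)$ over $\Pi$ equals its infimum over the deterministic Markov strategies. See \cite{Feinberg}.
\item[(F4)] Every extreme point of $\D$ is the occupation measure of a deterministic stationary strategy. See \cite{PZext}.
\item[(F5)] A nonempty compact convex subset of $\ell^2$ is homeomorphic to $[0,1]^n$, where $n\in\{0,1,\dots,\infty\}$ is its dimension, see \cite{Keller}. A closed convex subset of a separable Fr\'echet space that is not locally compact is homeomorphic to $\ell^2$, see \cite{DT} and also \cite{BC}.
\end{itemize}

\section{Main results}\label{S3}

\subsection{Statements}

Define functions on $\Y$ by
$$
q_0:=1,\qquad q_{N+1}(x):=\sup_{a\in\A}\int_\Y q_N(y)\,p(dy|x,a).
$$
By induction, $1\ge q_N\ge q_{N+1}\ge0$. These functions are upper semianalytic by \cite[Propositions 7.47 and 7.48]{BS}, and hence universally measurable. In Case (W) they are continuous, because $\A$ is compact. In Case (S) they are Borel, because the supremum may be taken over a countable dense subset of $\A$. Thus $q_N\in\C$ in these two cases.

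\begin{lemma}\label{L1}
For all $\pi\in\Pi$ and $n,N\ge1$,
\begin{equation}\label{key}
T_N(\pi)\le\eta^\pi(q_N)\le T_n(\pi)+\frac{nL}{N}.
\end{equation}
Consequently, $\eta(q_N)\downarrow0$ for each $\eta\in\D$, and the model is $\Lambda$-uniformly absorbing if and only if this convergence is uniform on $\D^\Lambda$.
\end{lemma}

\proof Induction on $N$ gives $\PP^\pi(\tau>t+N\,|\,X_0,A_1,\dots,X_t)\le q_N(X_t)$ almost surely. Taking expectations and summing over $t\ge0$ yields the first inequality.

Fix $t$ and $\varepsilon>0$. By \cite[Proposition 7.50]{BS}, the suprema defining $q_N,\dots,q_1$ are attained within $\varepsilon/N$ by universally measurable selectors. Let $\pi'$ follow $\pi$ until $X_t$ is observed, and then use these selectors in turn. They can be replaced, one after another, with Borel versions without changing the law of the process, so we may take $\pi'\in\Pi$. Then
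$$
\EE^\pi[q_N(X_t)]\le\PP^{\pi'}(\tau>t+N)+\varepsilon\le L/N+\varepsilon.
$$
Hence $\EE^\pi[q_N(X_t)]\le L/N$. Using this for $t<n$, and $\EE^\pi[q_N(X_t)]\le\PP^\pi(\tau>t)$ for $t\ge n$, we obtain the second inequality. The last assertions follow from (\ref{key}) by letting $N\to\infty$ and then $n\to\infty$. \qed

Given a family $\G$ of nonnegative functions, call a sequence $\{\eta_k\}\subseteq\D$ \emph{$\G$-tight} if
$$
\inf_{g\in\G}\limsup_{k\to\infty}\eta_k(g)=0.
$$
Let $\G_1$ consist of the $g\in\C$ such that $q_N\le g\le1$ for some $N$. Let $\G_2$ consist of the functions
\begin{equation}\label{G2}
g(x,a)=\mathbb{I}\{a\notin\{\psi_1(x),\dots,\psi_m(x)\}\},
\end{equation}
where $m\ge1$ and the $\psi_i:\Y\to\A$ are Borel. Both families are closed under pointwise minima of two members.

\begin{lemma}\label{L2}
Let $\{\eta_k\}\subseteq\D$ be $\G_1$-tight and, in Case (M), also $\G_2$-tight. Then it has a subsequence converging in $\D$.
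\end{lemma}

\proof Write $\eta_k=\eta^{\pi_k}$. By (\ref{key}), $\G_1$-tightness implies
\begin{equation}\label{tails}
\lim_{n\to\infty}\limsup_{k\to\infty}T_n(\pi_k)=0.
\end{equation}
In Cases (W) and (S), take the subsequence and the strategy $\pi$ from (F2). Along this subsequence, for all $c\in\C$ and $n\ge1$,
$$
\limsup_k|\eta_k(c)-\eta^\pi(c)|\le\|c\|\Big(\limsup_kT_n(\pi_k)+T_n(\pi)\Big),
$$
and the right-hand side tends to zero as $n\to\infty$.

Consider Case (M), and fix $\varepsilon>0$. Choose $n\ge 1$ with $\limsup_kT_n(\pi_k)<\varepsilon$, and then $g$ as in (\ref{G2}) with $\limsup_k\eta_k(g)<\varepsilon/n$. Let $\sigma$ be the stationary strategy $\frac1m\sum_i\delta_{\psi_i(x)}$. Let $B_t$ be the event that $\tau>t$ and $g(X_s,A_{s+1})=0$ for all $s\le t$.

Every probability measure on $\A$, restricted to $\{\psi_1(x),\dots,\psi_m(x)\}$, is at most $m\sigma(\cdot|x)$. By induction on $t$, for every $\pi$ and every Borel $\Gamma\subseteq\Y\times\A$,
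$$
\PP^\pi(B_t,\,(X_t,A_{t+1})\in\Gamma)\le m^{t+1}\PP^\sigma((X_t,A_{t+1})\in\Gamma).
$$
Also, $\PP^\pi(\{\tau>t\}\setminus B_t)\le\eta^\pi(g)$. Therefore, for all large $k$ and all $\Gamma$,
$$
\eta_k(\Gamma)\le m^n\eta^\sigma(\Gamma)+n\eta_k(g)+T_n(\pi_k)\le m^n\eta^\sigma(\Gamma)+2\varepsilon.
$$
Since $\varepsilon$ is arbitrary, $\sup_k\eta_k(\Gamma_l)\to0$ whenever $\Gamma_l\downarrow\emptyset$. A bounded sequence of measures with this property has a subsequence converging setwise to a finite measure $\eta$, see \cite[Theorem IV.9.1]{DS}. Integrals of bounded Borel functions converge along this subsequence. Hence $\eta$ satisfies (\ref{char}), and $\eta(q_N)\downarrow0$ by $\G_1$-tightness.

It remains to show that $\eta\in\D$. Disintegrate $\eta$ as $\eta|_\Y(dx)\varphi(da|x)$, and let $Q(dy|x):=\int p(dy|x,a)\varphi(da|x)$ on $\Y$. Iterating (\ref{char}) gives
$$
\eta|_\Y=\sum_{t<N}\delta_{x_0}Q^t+\eta|_\Y Q^N.
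$$
As $Q^N(\Y|x)\le q_N(x)$, the mass of the last term tends to zero. Thus $\eta$ is the occupation measure of the stationary strategy $\varphi$. \qed

Let $J:\D\to(-\infty,\infty]$ be bounded below and not identically $\infty$. For $u\in\C$, put
\begin{equation}\label{prob}
\Phi(u):=\inf_{\eta\in\D}\{J(\eta)+\eta(u)\}.
\end{equation}
The function $\Phi$ is finite and $L$-Lipschitz. A sequence is \emph{minimizing for $u$} if $J(\eta_k)+\eta_k(u)\to\Phi(u)$. Let $S:=\{\lambda\in\R^d:\max_i|\lambda_i|=1\}$. The next lemma makes minimizing sequences tight for all the costs $\lambda\cdot c$, $\lambda\in S$, at once.

\begin{lemma}\label{L3}
Let $\G\subseteq\C$ be a family of nonnegative functions of norm at most one, closed under pointwise minima of two members. Suppose that, for each $u\in\C$, the infimum in (\ref{prob}) is unchanged when taken over
$$
\D_\G:=\{\eta\in\D:\inf_{g\in\G}\eta(g)=0\}.
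$$
Then, for all $c\in\C^d$ outside a $\sigma$-porous set, and all $\lambda\in S$, every minimizing sequence for $\lambda\cdot c$ is $\G$-tight.
\end{lemma}

\proof Fix $i\in\{1,\dots,d\}$, $s\in\{-1,1\}$ and a rational $\delta\in(0,1)$. Let $E$ be the set of $c\in\C^d$ for which there are $\lambda\in S$ with $\lambda_i=s$ and a minimizing sequence for $\lambda\cdot c$ with $\inf_{g\in\G}\limsup_k\eta_k(g)>4\delta$. The conclusion holds outside the countably many sets $E$, so it suffices to show that $E$ is porous.

Let $c\in E$ and $\varepsilon>0$. For each $\lambda\in S$, some $\xi\in\D_\G$ satisfies
\begin{equation}\label{near}
J(\xi)+\xi(\lambda\cdot c)<\Phi(\lambda\cdot c)+\varepsilon\delta,
\end{equation}
and the same $\xi$ does so in a neighbourhood of $\lambda$. As $S$ is compact, $\xi$ can always be taken from one finite set $F\subseteq\D_\G$. Choose $g\in\G$ such that $\xi(g)\le\delta$ for all $\xi\in F$.

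Consider $c':=c+s\varepsilon g\,e_i+h$, where $e_i$ is the $i$th unit vector and $h\in\C^d$ has norm less than $\varepsilon\delta/L$. If $\lambda\in S$ and $\lambda_i=s$, then $\lambda\cdot c'=\lambda\cdot c+\varepsilon g+\lambda\cdot h$, and $|\eta(\lambda\cdot h)|\le\varepsilon\delta$ for all $\eta\in\D$. From (\ref{near}),
$$
\Phi(\lambda\cdot c')\le\Phi(\lambda\cdot c)+3\varepsilon\delta.
$$
On the other hand, for all $\eta\in\D$,
$$
J(\eta)+\eta(\lambda\cdot c')\ge\Phi(\lambda\cdot c)+\varepsilon\eta(g)-\varepsilon\delta.
$$
So every minimizing sequence for $\lambda\cdot c'$ satisfies $\limsup_k\eta_k(g)\le4\delta$. Hence $c'\notin E$, and $E$ is porous with $\kappa=\delta/L$. \qed

Lemma \ref{L3} applies to $\G_1$ in all three cases and for every $J$. Indeed, $\D_{\G_1}=\D$ by Lemma \ref{L1}; in Case (M) one uses a Borel majorant of $q_N$ that equals $q_N$ $\eta$-almost everywhere. In Case (M) with $J\equiv0$, the lemma also applies to $\G_2$. This follows from (F3), because a deterministic Markov strategy $\pi=\{\psi_t\}$ satisfies $\eta^\pi(g)\le T_m(\pi)$ for the function (\ref{G2}) built from its first $m$ mappings. With Lemma \ref{L2}, we obtain the following statement.

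\begin{proposition}\label{P0}
In Case (M), suppose that $J\equiv0$. In each of the three cases, for all $c\in\C^d$ outside a $\sigma$-porous set, and all $\lambda\in S$, every minimizing sequence for $\lambda\cdot c$ has a subsequence converging in $\D$.
\end{proposition}

\begin{theorem}\label{T1}
Consider an absorbing model in any of Cases (W), (S) and (M), and let $d\ge1$. For all $c\in\C^d$ outside a $\sigma$-porous set, the following assertions hold.
\begin{itemize}
\item[(a)] The performance set $\V(c)$ is compact.
\item[(b)] Each extreme point of $\V(c)$ is the performance vector of a deterministic stationary strategy.
\item[(c)] For all $b_2,\dots,b_d\in\R$ such that the problem
$$
\mbox{minimize }\eta^\pi(c_1)\quad\mbox{subject to }\eta^\pi(c_i)\le b_i,~i=2,\dots,d,
$$
is feasible, it has an optimal strategy whose occupation measure is a convex combination of those of at most $d$ deterministic stationary strategies.
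\end{itemize}
\end{theorem}

\proof Take $J\equiv0$, and let $c$ lie outside the exceptional set of Proposition \ref{P0}. Let $y$ be a boundary point of the closure of $\V(c)$. By convexity, there is $\lambda\in S$ with $\lambda\cdot y=\Phi(\lambda\cdot c)$. Every sequence in $\D$ with $\eta_k(c)\to y$ is then minimizing for $\lambda\cdot c$, and so has a convergent subsequence. Hence the fibre $F_y:=\{\eta\in\D:\eta(c)=y\}$ is nonempty and sequentially compact.

(a) The convex set $\V(c)$ contains the interior of its closure, and we have just seen that it contains the boundary. It is therefore closed. It is bounded by (F1).

(b) An extreme point $y$ of $\V(c)$ is a boundary point, and $F_y$ is a face of $\D$. The continuous affine injection $\eta\mapsto(\eta(f_j))_{j\ge1}$ carries $F_y$ onto a compact convex subset of $\R^\infty$. By the Krein--Milman theorem, $F_y$ has an extreme point. This point is extreme in $\D$, and (F4) applies.

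(c) By (a), there is an optimal performance vector. Its first coordinate cannot be decreased within $\V(c)$ while the others are kept fixed, so it is a boundary point. It therefore lies in a compact face of dimension at most $d-1$, and is a convex combination of at most $d$ extreme points of $\V(c)$. Now use (b) and the convexity of $\D$. (This last step is the usual one, cf.\ \cite{FS}.) \qed

The next result permits nonlinear objectives. Since $J$ may take the value $\infty$, it also permits any family of constraints that defines a nonempty closed subset of $\D$.

\begin{theorem}\label{T2}
Consider an absorbing model. In Cases (W) and (S), let $J:\D\to(-\infty,\infty]$ be lower semicontinuous, bounded below and not identically $\infty$. In Case (M), let $J\equiv0$. Then, for all $u\in\C$ outside a $\sigma$-porous set, problem (\ref{prob}) has exactly one minimizer, and every minimizing sequence converges to it. If $J\equiv0$, this minimizer is generated by a deterministic stationary strategy.
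\end{theorem}

\proof For $j\ge1$ and rationals $s<t$, let $E$ be the set of $u\in\C$ having minimizers $\xi,\xi'$ with $\xi(f_j)\le s$ and $\xi'(f_j)\ge t$. Put $\kappa:=\min\{1,(t-s)/(2L)\}$. Let $u\in E$, $\varepsilon>0$, and $u':=u+\varepsilon f_j+h$ with $\|h\|<\kappa\varepsilon$. Testing with $\xi$ gives $\Phi(u')\le\Phi(u)+\varepsilon s+L\|h\|$. Any $\eta$ with $\eta(f_j)\ge t$ satisfies
$$
J(\eta)+\eta(u')\ge\Phi(u)+\varepsilon t-L\|h\|>\Phi(u').
$$
So $u'\notin E$, and $E$ is porous. Outside the countably many sets $E$, there is at most one minimizer.

Remove also the exceptional set of Proposition \ref{P0} for $d=1$. For the remaining $u$, every subsequence of a minimizing sequence has a further convergent subsequence. Its limit is a minimizer, because $J$ is lower semicontinuous. Existence follows, and uniqueness gives the convergence of the whole sequence. If $J\equiv0$, the unique minimizer is an extreme point of $\D$, and (F4) applies. \qed

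\begin{remark}\label{R1}
Theorems \ref{T1} and \ref{T2} extend to unbounded costs. Let $\rho:\Y\times\A\to[1,\infty)$ satisfy $1/\rho\in\C$ and $L_\rho:=\sup_{\eta\in\D}\eta(\rho)<\infty$. Replace $\C$ with $\rho\,\C$, normed by $\|c/\rho\|$. The porosity arguments are unchanged, with $L_\rho$ in place of $L$. Apply Lemma \ref{L3} also to $\G_3:=\{(\rho-N)^+:N\ge1\}$. A $\G_3$-tight sequence that converges in $\D$ converges against every function $\rho u$ with $u\in\C$, because $|\rho u-\min\{\rho,N\}u|\le\|u\|(\rho-N)^+$. The rest of the proofs is the same. In particular, the theorems cover discounted models in which the expected discounted sum of $\rho$ is bounded over all strategies.
\end{remark}

We now identify the space $\D$ itself.

\begin{theorem}\label{T3}
Consider an absorbing model satisfying Condition (W) or (S), with the w-topology on $\D$. Let $\Lambda\subseteq\Pi$ be nonempty and such that $\D^\Lambda$ is convex and closed in $\D$; for instance, $\Lambda=\Pi$.
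\begin{itemize}
\item[(a)] If the model is $\Lambda$-uniformly absorbing, then $\D^\Lambda$ is homeomorphic to $[0,1]^n$ for some $n\in\{0,1,\dots,\infty\}$.
\item[(b)] Otherwise, $\D^\Lambda$ is homeomorphic to $\ell^2$.
\end{itemize}
Under Condition (S), the same holds for the ws-topology.
\end{theorem}

\proof The set $\D^\Lambda$ is compact if and only if the model is $\Lambda$-uniformly absorbing. Sufficiency follows from Lemmas \ref{L1} and \ref{L2}. Necessity follows from Lemma \ref{L1} and Dini's theorem, since $q_N\in\C$.

(a) The mapping $\eta\mapsto(2^{-j}\eta(f_j))_{j\ge1}$ is an affine homeomorphism of the compact set $\D^\Lambda$ onto a subset of $\ell^2$, and (F5) applies.

(b) Let $c_0$ denote the Banach space of null sequences. By Lemma \ref{L1},
$$
\iota(\eta):=\big((\eta(f_j))_{j\ge1},(\eta(q_N))_{N\ge1}\big)
$$
defines an affine injection of $\D$ into the separable Fr\'echet space $\R^\infty\times c_0$. If $\eta_k\to\eta$, then each coordinate converges, and for $N\ge M$,
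$$
|\eta_k(q_N)-\eta(q_N)|\le\max\{\eta_k(q_M),\eta(q_M)\}.
$$
Hence $\limsup_k\sup_N|\eta_k(q_N)-\eta(q_N)|\le\eta(q_M)$ for every $M$. So $\iota$ is continuous.

Suppose next that $\iota(\eta_k)$ converges to some $(y,z)\in\R^\infty\times c_0$. Then $\lim_k\eta_k(q_N)=z_N\to0$, so the sequence is $\G_1$-tight. By Lemma \ref{L2}, each subsequence has a further subsequence converging to some $\eta\in\D$, and necessarily $\iota(\eta)=(y,z)$. As $\iota$ is injective, the whole sequence converges to this $\eta$. Thus $\iota$ is a homeomorphism onto a closed set.

It follows that $K:=\iota(\D^\Lambda)$ is closed, convex and not compact. It is bounded, since all its coordinates are bounded by $L$. Suppose that a point $y\in K$ had a compact neighbourhood in $K$. By convexity and boundedness, this neighbourhood would contain the closed set $y+t(K-y)$ for some $t\in(0,1)$, and $K$ would be compact. Hence $K$ is not locally compact, and (F5) applies. \qed

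In particular, under either condition, $\D$ is always a Polish space, and it has the fixed point property exactly when the model is uniformly absorbing. In that case every cost in $\C$ has an optimal strategy. Otherwise the costs without one, although $\sigma$-porous, form a large set in another sense.

\begin{theorem}\label{T4}
In Case (W) or (S), suppose that the model is absorbing but not uniformly absorbing. For every nonempty compact $K\subseteq\C$, there is $c\in\C$ such that none of the costs $c+u$, $u\in K$, has an optimal strategy.
\end{theorem}

\proof By Lemma \ref{L1}, $H:=\lim_N\sup_{\eta\in\D}\eta(q_N)>0$. Let $B:=L\max_{u\in K}\|u\|$. Choose $R$ with $RH>2B+1$, and put $s_k:=2^{1-k}R$. For $v\in\C$ and $s>0$, let
$$
\Psi_N(v,s):=\sup_{\eta\in\D}\eta(v+sq_N),\qquad\Psi(v,s):=\lim_N\Psi_N(v,s).
$$
The functions $\Psi_N(\cdot,s)$ decrease in $N$ and are $L$-Lipschitz, so they converge uniformly on compact sets. We can therefore choose $N_1<N_2<\dots$ inductively so that, with $r_k:=\sum_{j<k}s_{j+1}q_{N_j}$,
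\begin{equation}\label{choice}
\Psi_{N_k}(r_k-u,s_k)\le\Psi(r_k-u,s_k)+4^{-k}\quad\forall~u\in K.
\end{equation}
Let $r:=\sum_{j\ge1}s_{j+1}q_{N_j}$ and $c:=-r$.

Suppose that $\xi\in\D$ minimizes $\eta(c+u)$, that is, maximizes $\eta(r-u)$, for some $u\in K$. For $m\ge k$ we have $r\ge r_k+(s_k-s_{m+1})q_{N_m}$, and so $\xi(r-u)\ge\Psi_{N_m}(r_k-u,s_k)-Ls_{m+1}$. Letting $m\to\infty$ gives
\begin{equation}\label{lower}
\xi(r-u)\ge\Psi(r_k-u,s_k).
\end{equation}
On the other hand, $r\le r_k+s_kq_{N_k}-s_{k+1}(q_{N_k}-q_{N_{k+1}})$. Combining this with (\ref{choice}) and (\ref{lower}), we obtain
$$
\xi(q_{N_k})-\xi(q_{N_{k+1}})\le4^{-k}/s_{k+1}=2^{-k}/R.
$$
Since $\xi(q_N)\to0$, summation gives $\xi(q_{N_1})\le1/R$. As $r\le Rq_{N_1}$, it follows that $\xi(r-u)\le1+B$. But (\ref{lower}) with $k=1$ gives $\xi(r-u)\ge RH-B>1+B$, a contradiction. \qed

Consequently, in such a model, a random perturbation with a fixed tight law on $\C$ cannot make every cost solvable almost surely. For a suitable cost, it fails with probability as close to one as desired.

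\subsection{Examples}

\subsubsection{On the exceptional performance sets}

The first example shows what can happen on the exceptional set of Theorem \ref{T1}.

\begin{example}\label{E1}
Let $\Y$ be the set of finite words in the letters $0$ and $1$, and let $\A:=\{0,1\}$, both with the discrete topology. The initial state is the empty word $\emptyset$. If the word $x$ ends in $1$ and contains $l$ zeros, put $h(x):=2^l$. For all other words, put $h(x):=1$. Writing $xa$ for concatenation, let
$$
p(\{x\}|x,a):=1-\frac1{h(x)},\qquad p(\{xa\}|x,a)=p(\{\Delta\}|x,a):=\frac1{2h(x)}.
$$
\end{example}

\begin{proposition}\label{P1}
The model in Example \ref{E1} is absorbing, and satisfies Conditions (W) and (S). For $C\subseteq\R^d$, the following assertions are equivalent.
\begin{itemize}
\item[(a)] $C$ is nonempty, bounded, convex and analytic.
\item[(b)] $C$ is the performance set of a bounded cost vector in Example \ref{E1}.
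\item[(c)] $C$ is the performance set of a bounded Borel cost vector in some absorbing model.
\end{itemize}
Moreover, in Example \ref{E1}, the costs having an optimal strategy do not form a Borel subset of $\C$.
\end{proposition}

\proof Both conditions hold because $\Y$ is discrete and $\A$ is finite. Fix a strategy $\pi$, and let $\mu(x):=2^{|x|}\PP^\pi(x\mbox{ is visited})$, where $|x|$ is the length of $x$. Whatever actions are used, a visit to $x$ has mean duration $h(x)$, and is followed by $x0$ or $x1$ with total probability $\frac12$. Hence $\mu(\emptyset)=1$ and $\mu(x)=\mu(x0)+\mu(x1)$. So $\mu$ defines a probability measure on $\{0,1\}^\infty$, and $\eta^\pi|_\Y(\{x\})=2^{-|x|}h(x)\mu(x)$. For a bounded cost vector $c$ depending only on the state,
\begin{equation}\label{tree}
\eta^\pi(c)=\int F\,d\mu,\qquad F(z):=\sum_{x\text{ a prefix of }z}2^{-|x|}h(x)c(x).
\end{equation}
If $x$ ends in $1$ and contains $n$ ones, then $2^{-|x|}h(x)=2^{-n}$. Taking $c\equiv1$ gives $\EE^\pi[\tau]\le2+1$, so the model is absorbing. Each Dirac measure $\delta_z$ arises as $\mu$, from the strategy choosing $z_{|x|+1}$ at $x$.

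Clearly (b) implies (c). Also, (c) implies (a) by (F1), because the performance vector is a Borel function of $\PP^\pi$.

Suppose that (a) holds. Write $C=\phi(Z)$, with $Z$ a complete separable metric space and $\phi$ continuous. For finite sequences $s$ of nonnegative integers, choose nonempty closed sets $Z_s$ such that $Z_\emptyset=Z$, $Z_s=\bigcup_{k\ge0}Z_{sk}$, and both $Z_s$ and $\phi(Z_s)$ have diameter at most $2^{-n}$ when $s$ has length $n\ge1$. This is possible by the Lindel\"of property, repetitions being allowed. Pick $y_s\in\phi(Z_s)$.

Put $c(\emptyset):=y_\emptyset$, and $c(x):=0$ if $x$ ends in $0$. For $x=0^{k_1}1\cdots0^{k_n}1$, put
$$
c(x):=2^n\big(y_{(k_1,\dots,k_n)}-y_{(k_1,\dots,k_{n-1})}\big).
$$
This vector has norm at most $2$ if $n\ge2$, and at most twice the diameter of $C$ if $n=1$. So $c$ is bounded.

The series $F(z)$ now telescopes. If $z$ contains finitely many ones, then $F(z)$ is one of the points $y_s$. If $z=0^{k_1}10^{k_2}1\cdots$, then $F(z)$ is the image under $\phi$ of the single point of $\bigcap_nZ_{(k_1,\dots,k_n)}$. Every point of $Z$ is obtained in this way. Thus the range of $F$ is $C$, and $C\subseteq\V(c)$. The mean of a bounded random vector with values in a convex subset of $\R^d$ belongs to that subset, so (\ref{tree}) gives $\V(c)\subseteq C$. This proves (b).

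Finally, let $C$ be the union of the open unit disc and a non-Borel analytic subset $B$ of the unit circle. Then (a) holds, so $C=\V(c)$ for some $c\in\C^2$. For a Euclidean unit vector $\lambda$, the cost $-\lambda\cdot c$ has an optimal strategy if and only if $\lambda\in B$. Since $\lambda\mapsto-\lambda\cdot c$ is continuous, the last assertion follows. \qed

\subsubsection{On the class of costs and the initial state}

Under Condition (S), continuous and Carath\'eodory costs induce the same topology on $\D$. One may therefore ask whether Theorems \ref{T1} and \ref{T2} hold within the continuous costs under Condition (S). Also, by taking a countable union of exceptional sets, both theorems hold simultaneously for any countable set of initial states from which the model is absorbing. One may ask whether a compact set of initial states is possible. Both answers are negative.

\begin{example}\label{E2}
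Let $Z$ be a Borel space containing distinct points $z_1,z_2,\dots$, and let $\Theta:=[0,1]^\infty$. Let $\Y$ be the topological disjoint union of $\Theta\times\{1,2,\dots\}$ and $Z$, and let $\A:=\{0,1\}$. Put
$$
p(\{(\theta,n+1)\}|(\theta,n),0):=\frac12,\qquad p(\{z_n\}|(\theta,n),1):=\frac{\theta_n}2,\qquad p(\{z_n\}|z_n,a):=1-2^{-n}.
$$
All remaining probability goes to $\Delta$. Let $U$ be the open ball of radius $0.1$, in the bounded Borel functions, around the cost $-\mathbb{I}\{x\in Z\}$.
\end{example}

\begin{proposition}\label{P2}
The model in Example \ref{E2} satisfies Condition (S), and is absorbing from every state $(\theta,1)$.
\begin{itemize}
\item[(a)] Let $Z=[0,1]$, let $\{z_n\}$ be dense in $Z$, and let $\theta_n=n/(n+1)$. Then no continuous cost in $U$ has an optimal strategy from $(\theta,1)$.
\item[(b)] Let $Z=\{z_1,z_2,\dots\}$ be discrete. Then Condition (W) also holds, and for each $c\in U$ there is an initial state in the compact set $\Theta\times\{1\}$ from which no strategy is optimal.
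\end{itemize}
\end{proposition}

\proof Condition (S) holds because $\A$ is finite. Start from $(\theta,1)$, and for a strategy $\pi$ put
$$
\alpha_n:=2^{n-1}\PP^\pi(X_{n-1}=(\theta,n),\,A_n=1),\qquad\alpha_\infty:=1-\sum_{n\ge1}\alpha_n.
$$
By induction, $(\theta,n)$ is visited with probability $2^{1-n}(1-\sum_{k<n}\alpha_k)$. Hence $\alpha_\infty\ge0$. The expected time spent at $z_n$ is $\alpha_n\theta_n$, and so $\EE^\pi[\tau]\le3$.

For $c\in U$, put $\gamma_n:=\min_ac(z_n,a)<-0.9$ and
$$
l_n:=\sum_{k<n}2^{1-k}c((\theta,k),0)+2^{1-n}c((\theta,n),1),\qquad l_\infty:=\sum_{k\ge1}2^{1-k}c((\theta,k),0).
$$
Then $|l_n-l_\infty|\le0.6\cdot2^{-n}$, and
\begin{equation}\label{mix}
\eta^\pi(c)\ge\sum_{n\ge1}\alpha_n(l_n+\theta_n\gamma_n)+\alpha_\infty l_\infty.
\end{equation}
Each number $l_n+\theta_n\gamma_n$ is the total cost of some strategy. Suppose that, for some $m\le-0.9$,
\begin{equation}\label{slow}
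\theta_n\gamma_n\ge\frac{mn}{n+1}\quad\forall~n\ge1,\qquad\liminf_{n\to\infty}\theta_n\gamma_n=m.
\end{equation}
Then $\inf_\pi\eta^\pi(c)\le l_\infty+m$. However, $l_\infty>l_\infty+m$, and
$$
l_n+\theta_n\gamma_n\ge l_\infty+m+\frac{0.9}{n+1}-0.6\cdot2^{-n}>l_\infty+m.
$$
By (\ref{mix}), no strategy is optimal.

In (a), condition (\ref{slow}) holds with $m:=\min_{Z\times\A}c$, by continuity and density. In (b), Condition (W) is clear from the form of $p$, and (\ref{slow}) holds with $m:=-0.9$ and $\theta_n:=0.9n/((n+1)|\gamma_n|)\in[0,1]$. \qed

\section{Conclusion}\label{S4}

Under Condition (S) or (W), uniform absorption decides whether the space of occupation measures of an absorbing MDP is a cube or a Hilbert space. It matters much less for the existence of optimal strategies. For a given initial state, and outside a $\sigma$-porous set of cost vectors, the performance set is compact, and every feasible constrained problem is solved by a finite mixture of deterministic stationary strategies. Within the bounded measurable costs, this requires neither of the two conditions.

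These results do not decide solvability for one prescribed cost. Proposition \ref{P1} indicates why that is a problem of a different kind: already for a countable model with two actions, no Borel condition on the cost is necessary and sufficient.

\end{document}
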